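\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\V}{\operatorname{\mathbb{V}}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Alg}{\textsf{CoverRelay}}
\DeclareMathOperator*{\avg}{avg}

\title{\bf The Download Complexity of Subgraph Counting\\ under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accurate subgraph counting under edge LDP (Local Differential Privacy) relies on interaction, and the main cost of interaction is the data that each user downloads. We determine how much download is necessary, for every connected pattern $H$, on graphs of bounded degree. With $n$ users, privacy budget $\eps=O(1)$, and at most $B$ downloaded bits per user, the optimal error is
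\[
\Theta\Big(\min\Big\{n,\ \frac{\sqrt n}{\eps^{\gamma}}\Big(1+\frac{n}{B+1}\Big)^{(\gamma-1)/2}\Big\}\Big),
\]
where $\gamma$ is the size of a smallest \emph{connected vertex cover} of $H$. No logarithmic factors are hidden. The upper bound uses one bit of upload per user. The lower bound allows any number of rounds, unlimited upload, and approximate privacy. For example, error $o(n)$ requires a download of $\omega(\sqrt n)$ bits for 4-cycles and $\omega(n^{1-1/(k-2)})$ bits for $k$-cliques. The same formula, with a suitable integer $\gamma$, holds for every statistic that is a sum of functions of bounded-radius neighborhoods.
\end{abstract}

\section{Introduction}
Counts of small patterns such as triangles, cycles, and cliques are standard summaries of a social network. Under edge LDP (Local Differential Privacy)~\cite{Qin}, a server must estimate them from randomized reports about each user's friend list. A user sees the stars centered at herself, but no other pattern in full. Accurate algorithms therefore let her download information about earlier reports and combine it with her own list~\cite{IMC21}.

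Imola, Murakami, and Chaudhuri~\cite{IMC22} identified this download as the obstacle to deployment. A user needs only the reports that concern her friends, but asking for them would reveal who her friends are. They reduced the cost for triangles by sampling noisy edges and letting the server select a different message for each user. Later work compressed the messages further~\cite{HSS23,HSS25}. Separately, Chen and Peng~\cite{CP} recently showed that, when download is unrestricted, every connected pattern can be counted with error $\tilde O(\sqrt n)$ on $n$-user graphs of bounded degree.

These results leave open how much download is inherent, whether more rounds can replace it, and what makes one pattern more expensive than another.

\smallskip\noindent\textbf{Our Contributions.}~~We answer these questions for graphs of bounded degree. Let $\gamma(H)$ be the smallest size of a set of nodes that touches every edge of $H$ and induces a connected subgraph. Define
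\begin{equation}\label{eq:rate}
\Lambda_\gamma=\Lambda_\gamma(n,\eps,B)=\min\Big\{n,\ \frac{\sqrt n}{\eps^{\gamma}}\Big(1+\frac{n}{B+1}\Big)^{(\gamma-1)/2}\Big\}.
\end{equation}
\begin{itemize}
\item We give an $\eps$-edge LDP algorithm that counts any connected pattern $H$ with error $O(\Lambda_{\gamma(H)})$. Each user downloads at most $B$ bits and uploads at most one bit (Theorem~\ref{thm:upper}).
\item We prove that error $\Omega(\Lambda_{\gamma(H)})$ is unavoidable (Theorem~\ref{thm:lower}). The bound allows personalized messages, any number of rounds, adaptively divided privacy budgets, unlimited upload, and free shared randomness. This is our main result.
\item We extend both bounds to all local statistics, including induced subgraph counts and the sum of local clustering coefficients (Theorem~\ref{thm:main}).
\item For cliques and complete bipartite patterns, we also determine the optimal error when only the \emph{expected} download is bounded (Theorem~\ref{thm:expected}). The two cost measures differ polynomially, already for 4-cycles.
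\end{itemize}
Table~\ref{tab} lists examples. At constant $\eps$, error $O(\sqrt n)$ costs $\Theta(n)$ bits per user for every pattern other than a star. The result is also new when download is unrestricted. For a pattern with $\ell$ edges, the upper and lower bounds in~\cite{CP} scale as $\eps^{-\ell}$ and $\eps^{-1}$. We show that the correct dependence at bounded degree is $\eps^{-\gamma(H)}$.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Pattern & $\gamma$ & Optimal error & Download for error $o(n)$\\ \hline
star & $1$ & $\sqrt n$ & none\\
triangle & $2$ & $n/\sqrt B$ & $\omega(1)$\\
4-cycle, 4-clique & $3$ & $n^{3/2}/B$ & $\omega(\sqrt n)$\\
$k$-cycle, $k$-clique ($k\ge3$) & $k-1$ & $\sqrt n\,(n/B)^{(k-2)/2}$ & $\omega(n^{1-1/(k-2)})$\\
$K_{a,b}$ ($2\le a\le b$) & $a+1$ & $\sqrt n\,(n/B)^{a/2}$ & $\omega(n^{1-1/a})$\\
tree with $i\ge2$ non-leaves & $i$ & $\sqrt n\,(n/B)^{(i-1)/2}$ & $\omega(n^{1-1/(i-1)})$\\ \hline
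\end{tabular}
\caption{Consequences for constant $\eps$, bounded degree, and $1\le B\le n$. Errors are up to constant factors and are capped at $n$. The last column is both necessary and sufficient.}
\label{tab}
\end{table}

\smallskip\noindent\textbf{Technical Novelty.}~~The server may hold a noisy copy of the whole graph, so the lower bound cannot come from limiting what the server stores. Moreover, every edge is known to two users, and either of them may speak last. We express the evidence in a transcript through multilinear martingales indexed by the vertex covers of $H$. We then prove a moment inequality in which a $B$-bit download raises the order of a moment from $p$ to $p+B$ (Lemma~\ref{lem:key}). It does not depend on the order in which users speak or on the number of rounds. A disconnected cover splits into two small factors, which is why only connected covers matter.

\section{Related Work}
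\noindent\textbf{Subgraph Counting under Edge LDP.}~~Two-round triangle counting was introduced in~\cite{IMC21}. Eden \emph{et al.}~\cite{ELRS} proved lower bounds on the error of noninteractive and interactive triangle counting. Hu, Wang, and Dong~\cite{HWD} count trees by color-coding~\cite{AYZ} and round-by-round aggregation. Their low communication relies on direct channels between friends, which our model does not provide. Chen and Peng~\cite{CP} treat all patterns and find the optimal dependence on $n$ and on the maximum degree, up to logarithms. They aggregate along a spanning tree and check the other edges with random signs, a device also used in streaming~\cite{KMSS}. Our algorithm reuses these ideas. It restricts the aggregation to a connected vertex cover and replaces each lookup by a random access code. It does not match the dependence on the degree in~\cite{CP}.

\smallskip\noindent\textbf{Download Cost.}~~At constant degree and $\eps$, Theorem~2 of~\cite{IMC22} bounds the error for triangles by $\tilde O(n^{5/2}/B)$. Hillebrand \emph{et al.}~\cite{HSS23} reduce the quadratic download by a factor $s^2$ at the price of a factor $s$ in variance, and~\cite{HSS25} compresses randomized response for sparse vectors. These are upper bounds. We know of no published lower bound on the download in this model.

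\smallskip\noindent\textbf{Communication Lower Bounds.}~~Hiding a parity in randomly placed gadgets goes back to Boolean hidden matching and hypermatching~\cite{GKKRW,VY}. Kallaugher, Kapralov, and Price~\cite{KKP} used such instances to show that the \emph{fractional} vertex cover number governs non-private sketching of subgraph counts at bounded degree. Our hard distribution is in this tradition. Those proofs apply hypercontractivity to short messages sent by the holders of the input. In our setting these messages can be arbitrarily long, and Lemma~\ref{lem:key} takes the place of hypercontractivity.

\section{Preliminaries}
\subsection{Notations}
Let $V=[n]$ be the set of users and $\calG_{n,d}$ the set of graphs on $V$ with maximum degree at most $d$. User $v$ holds her neighbor list $a_v\subseteq V$. A \emph{pattern} is a connected graph $H$ on $[k]$ with $k\ge2$. We write $N_H(u)$ for the set of neighbors of $u$ in $H$, and $N_H[u]=N_H(u)\cup\{u\}$. Let $f_H(G)$ be the number of subgraphs of $G$, not necessarily induced, that are isomorphic to $H$.

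A \emph{local statistic} is a function $f(G)=\sum_v g(G,v)$, where $g(G,v)$ depends only on the isomorphism type of the rooted ball of some fixed radius around $v$.

\begin{proposition}\label{prop:local}
For every local statistic $f$ and every $d$, there are unique coefficients such that $f=c_0n+\sum_Hc_Hf_H$ on $\calG_{n,d}$ for all $n$. Here $H$ ranges over non-isomorphic patterns of maximum degree at most $d$, and only finitely many $c_H$ are nonzero.
\end{proposition}

We assume that some $c_H$ is nonzero, since otherwise $f$ is public. We set $\gamma(f)=\max\{\gamma(H):c_H\neq0\}$. For example, the induced count of a $k$-node pattern has $\gamma(f)=k-1$ when $d\ge k-1$, because inclusion--exclusion gives the $k$-clique a nonzero coefficient.

Throughout, $0<\eps\le\eps_{\max}$ for an arbitrary constant $\eps_{\max}$. Unless stated otherwise, the constants $c,C>0$ and those in asymptotic notation depend only on $f$, $d$, and $\eps_{\max}$. We write $\|X\|_p=(\E|X|^p)^{1/p}$, and $\avg$ denotes a uniform average.

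\subsection{Local Differential Privacy on Graphs}
\begin{definition}[Edge LDP~\cite{Qin,IMC22}]
A local randomizer $\calR$ provides $(\eps,\delta)$-edge LDP if $\Pr[\calR(a)\in O]\le e^\eps\Pr[\calR(a')\in O]+\delta$ for all sets $O$ and all lists $a,a'$ that differ in one element.
\end{definition}

\noindent\textbf{Interaction.}~~All parties share a random string $\omega$, which includes the server's coins. An algorithm runs for finitely many steps. At step $t$, the server uses $\omega$ and all previous replies to choose a user $v_t$ and a bit string to send to her. She replies with $y_t\sim\calR_t(\cdot\mid a_{v_t})$, where $\calR_t$ has finite range and provides $(\eps_t,\delta_t)$-edge LDP. The randomizer and its budget are determined by $\omega$, her identity, and her \emph{view}, which is the sequence of messages she has received and replies she has sent. The first message to a user may be empty. Each later message costs at least one bit.

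\subsection{Utility and Communication-Efficiency}
\begin{definition}\label{def:alg}
An algorithm is an \emph{$(\eps,\delta,B)$-algorithm} if, along every sequence of replies and for every user $v$, we have $\sum_{t:v_t=v}\eps_t\le\eps$ and $\sum_{t:v_t=v}\delta_t\le\delta$, and the total length $B_v$ of the messages sent to $v$ is at most $B$.
\end{definition}

Thus privacy is accounted for by sequential composition, as in~\cite{IMC22,HSS23}. Some papers~\cite{ELRS,CP} ask only that the whole transcript be $\eps$-differentially private for edges. Dividing the likelihood ratios of two consecutive prefixes shows that each reply is then $(2\eps,0)$-edge LDP. Our bounds therefore also hold under that definition for any constant number of rounds.

The \emph{error} of an estimate $\hat f$ is $\max_{G\in\calG_{n,d}}\|\hat f-f(G)\|_2$, the square root of its worst-case expected $l_2$ loss. Definition~\ref{def:alg} caps the download of every user. The expected download, which is the measure used in~\cite{IMC22}, is treated in Theorem~\ref{thm:expected}.

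\section{Communication-Efficient Subgraph Counting Algorithm}\label{sec:upper}
\subsection{Overview}
\noindent\textbf{Motivation.}~~The users at a vertex cover of a copy of $H$ jointly see all of its edges. If the cover is connected, they can combine what they see along a spanning tree. Each of them has to read the reports of her children without telling the server who the children are.

\smallskip\noindent\textbf{Algorithm Overview.}~~In our algorithm \Alg{}, every report is one bit. The server compresses the table of reports with the majority random access code~\cite{ALMO}, from which any entry can be guessed with advantage about $\sqrt{B/n}$. The signal of a copy of $H$ passes through $\gamma$ randomizers and $\gamma-1$ lookups. It shrinks by a factor of about $\eps$ in each randomizer and $\sqrt{B/n}$ in each lookup, which explains~\eqref{eq:rate}.

\subsection{Algorithm}
Fix a connected vertex cover $S$ of $H$ with $|S|=\gamma=\gamma(H)$, and a spanning tree of $H[S]$ with root $r$. Let $\mathrm{ch}(u)$ be the set of children of $u$. Put $D=d^{k-1}$ and $\eta=\frac{e^\eps-1}{e^\eps+1}$.

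If $\gamma\ge2$, assume $B\ge k$, put $b=\lfloor B/k\rfloor$, and let $L$ be the smallest odd integer with $L\ge n/b$. Split $[bL]\supseteq V$ into $b$ blocks of size $L$, and let
\[
\beta=2^{1-L}\tbinom{L-1}{(L-1)/2}\ge(2L)^{-1/2}.
\]
If $\gamma=1$, there are no lookups and we put $\beta=1$.

The shared string contains the following independent uniform variables:
\begin{itemize}
\item a color $\col(v)\in[k]$ for each user $v$;
\item a sign $s_{w,\{u,u'\}}(v)$ for each user $v$, each $w\in[k]$, and each pair of distinct $u,u'\in S\cap N_H[w]$;
\item a mask $\rho_{v,w,j}\in\{\pm1\}$ for each user $v$, each $w\in S\setminus\{r\}$, and each $j\in[bL]$.
\end{itemize}
The nodes $u\in S$ are processed from the leaves to the root. For each user $v$ of color $u$, we do the following.
\begin{enumerate}
\item {[Server]} For each $w\in\mathrm{ch}(u)$, let $Y^w_j$ be the report $Y_j$ if $j$ is a user of color $w$, and $1$ otherwise. For each block, send $v$ the majority of $\rho_{v,w,j}Y^w_j$ over that block.
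\item {[User]} Truncate $a_v$ to at most $d$ elements. For each $j\in a_v$ of color $w\in\mathrm{ch}(u)$, let $\hat Y_{v,j}$ be $\rho_{v,w,j}$ times the majority received for $w$ and the block of $j$.
\item {[User]} Let $\Psi_v$ be the set of maps $\psi:N_H[u]\to V$ such that $\psi(u)=v$ and, for all $w\in N_H(u)$, $\psi(w)$ is an element of $a_v$ of color $w$. Compute
\[
X_v=\frac1D\sum_{\psi\in\Psi_v}\sigma_u(\psi)\prod_{w\in\mathrm{ch}(u)}\hat Y_{v,\psi(w)},\qquad
\sigma_u(\psi)=\prod_{w\in N_H[u]}\ \prod_{u'\in(S\cap N_H[w])\setminus\{u\}}s_{w,\{u,u'\}}(\psi(w)).
\]
\item {[User]} Upload $Y_v\in\{\pm1\}$, equal to $1$ with probability $(1+\eta X_v)/2$.
\end{enumerate}
Finally, the server outputs
\[
\hat f_H=\frac{k^kD^\gamma}{|\mathrm{Aut}(H)|\,\eta^\gamma\beta^{\gamma-1}}\sum_{v:\col(v)=r}Y_v .
\]

\subsection{Theoretical Analysis}
\begin{theorem}\label{thm:upper}
Suppose that $\gamma=1$ or $B\ge k$. Then \Alg{} is an $(\eps,0,B)$-algorithm in which each user uploads at most one bit. For every $G\in\calG_{n,d}$, the estimate is unbiased and
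\[
\V[\hat f_H]\le C\,d^{2k\gamma}\,\frac{n}{\eps^{2\gamma}}\Big(1+\frac n{B+1}\Big)^{\gamma-1},
\]
where $C$ depends only on $H$ and $\eps_{\max}$.
\end{theorem}

Nodes at the same depth can be processed in one round. Hence $\lfloor\gamma/2\rfloor+1$ rounds suffice, and two rounds suffice for all cliques and complete bipartite patterns. The shared string can be replaced, nonconstructively, by $O(\log n)$ additional bits of download (Appendix~\ref{app:upper}).

\section{Lower Bound}\label{sec:lower}
\subsection{Overview}
\noindent\textbf{Motivation.}~~\Alg{} contacts each user once and makes no attempt to learn who her friends are. A general algorithm could collect long reports, tailor each download to them as in~\cite{IMC22}, and repeat. We show that this improves the error by at most a constant factor.

\smallskip\noindent\textbf{Proof Overview.}~~We hide $\Theta(n)$ disjoint random subgraphs of $H$ among the users and bias the parity of their numbers of edges. The bias changes the expected count of $H$ and of no other pattern. It is invisible to any set of users that misses an edge. The locations of the subgraphs remain weakly dependent given any transcript. This lets us write the derivative of the log-likelihood with respect to the bias as a sum over vertex covers of $H$, up to a bounded remainder. The moment inequality then bounds each term.

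\subsection{Hard Distribution}
Choose $H$ with $c_H\ne0$ and $\gamma(H)=\gamma(f)=\gamma$. Let $m=\lfloor n/k\rfloor$ and fix disjoint \emph{layers} $V_1,\dots,V_k\subseteq V$ of size $m$. A \emph{placement} is a tuple $\phi\in V_1\times\dots\times V_k$, which we also regard as a set of users. A \emph{packing} is a set of disjoint placements. For $x\subseteq E(H)$, let $\chi(x)=(-1)^{|E(H)\setminus x|}$. Put $z=e^{-kd\eps_{\max}}m^{1-k}/k$. For $\theta\in[0,1/2]$, the distribution $\calD_\theta$ on $\calG_{n,d}$ is defined as follows.
\begin{enumerate}
\item Draw a packing $\calP$ with probability proportional to $z^{|\calP|}$.
\item Independently for each $\phi\in\calP$, draw $x_\phi\subseteq E(H)$ with probability $2^{-|E(H)|}(1+\theta\chi(x_\phi))$.
\item Insert the edge $\{\phi_u,\phi_w\}$ for each $\phi\in\calP$ and each $\{u,w\}\in x_\phi$.
\end{enumerate}

\subsection{Theoretical Analysis}
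\noindent\textbf{Utility.}~~The bias moves the statistic by about $\theta n$, but it cannot be detected until $\theta n$ is of order $\Lambda_\gamma$.

\begin{proposition}\label{prop:gap}
Under $\calD_\theta$, we have $|\E_\theta f-\E_0f|\ge c\theta n$ and $\V_\theta[f]\le Cn$.
\end{proposition}

\begin{proposition}\label{prop:tv}
For every $(\eps,\delta,B)$-algorithm, the joint laws of $\omega$ and the replies under $\calD_0$ and $\calD_\theta$ have total variation distance at most $C\theta n/\Lambda_\gamma+Cn\delta$.
\end{proposition}

\begin{theorem}\label{thm:lower}
For every local statistic $f$ and degree bound $d$, there is $c>0$ such that the following holds for all sufficiently large $n$, all $B\ge0$, and all $\delta\le c/n$. For every $(\eps,\delta,B)$-algorithm, some $G\in\calG_{n,d}$ satisfies
\[
\Pr\big[\,|\hat f-f(G)|\ge c\,\Lambda_{\gamma(f)}(n,\eps,B)\,\big]\ge1/3 .
\]
\end{theorem}

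Together with Theorem~\ref{thm:upper}, this gives the full trade-off.

\begin{theorem}\label{thm:main}
Under the conditions of Theorem~\ref{thm:lower}, the optimal error of an $(\eps,\delta,B)$-algorithm for $f$ is $\Theta(\Lambda_{\gamma(f)}(n,\eps,B))$.
\end{theorem}

For $f=f_H$, the lower bound persists when $d$ grows, and the upper bound grows by a factor $O(d^{k\gamma})$. So for $d=n^{o(1)}$ the optimal error is still determined up to a factor $n^{o(1)}$.

\smallskip\noindent\textbf{Expected Download.}~~If only the expectation of $B_v$ is bounded, a few users can download everything. For the following patterns, this is the best use of the extra freedom.

\begin{theorem}\label{thm:expected}
Let $f=f_H$, $\gamma=\gamma(H)\ge2$, and $\delta=0$. Replace the cap on $B_v$ by the condition $\E[B_v]\le B$ for all $v$ and all $G\in\calG_{n,d}$. Then the optimal error is
\[
\Omega\Big(\min\Big\{n,\ \frac{\sqrt n}{\eps^\gamma}\Big(1+\frac n{B+1}\Big)^{1/2}\Big\}\Big).
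\]
This is tight whenever some minimum connected vertex cover of $H$ has a node adjacent to all its other nodes. In particular, it is tight for cliques and complete bipartite patterns.
\end{theorem}

Thus, at constant $\eps$, counting 4-cycles with error $o(n)$ is possible with any expected download $\omega(1)$, but the worst-case download must be $\omega(\sqrt n)$.

\section{Conclusions}
On graphs of bounded degree, one integer determines how the error of a local statistic depends on the number of users, the privacy budget, and the download. For a subgraph count, it is the connected vertex cover number of the pattern.

We have not determined the joint dependence on the download and a polynomially large degree, or the trade-off for expected download beyond the patterns in Theorem~\ref{thm:expected}. Our lower bounds are information-theoretic. They do not apply to algorithms that use cryptographic private information retrieval or private channels between friends.

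\begin{thebibliography}{99}\small
\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4), 1995.
\bibitem{ALMO} A.~Ambainis, D.~Leung, L.~Man\v{c}inska, and M.~Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.
\bibitem{BGKNT} M.~Bayati, D.~Gamarnik, D.~Katz, C.~Nair, and P.~Tetali. Simple deterministic approximation algorithms for counting matchings. In \emph{Proc. STOC}, 2007.
\bibitem{BNO} A.~Beimel, K.~Nissim, and E.~Omri. Distributed private data analysis: Simultaneously solving how and what. In \emph{Proc. CRYPTO}, 2008.
\bibitem{CP} X.~Chen and P.~Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.
\bibitem{ELRS} T.~Eden, Q.~C. Liu, S.~Raskhodnikova, and A.~Smith. Triangle counting with local edge differential privacy. In \emph{Proc. ICALP}, 2023.
\bibitem{GKKRW} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In \emph{Proc. STOC}, 2007.
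\bibitem{HSS23} Q.~Hillebrand, V.~Suppakitpaisarn, and T.~Shibuya. Communication cost reduction for subgraph counting under local differential privacy via hash functions. arXiv:2312.07055, 2023.
\bibitem{HSS25} Q.~Hillebrand, V.~Suppakitpaisarn, and T.~Shibuya. Communication-efficient publication of sparse vectors under differential privacy. arXiv:2506.20234, 2025.
\bibitem{HWD} Y.~Hu, K.~Wang, and W.~Dong. Acyclic graph pattern counting under local differential privacy. arXiv:2603.19671, 2026.
\bibitem{IMC21} J.~Imola, T.~Murakami, and K.~Chaudhuri. Locally differentially private analysis of graph statistics. In \emph{Proc. USENIX Security}, 2021.
\bibitem{IMC22} J.~Imola, T.~Murakami, and K.~Chaudhuri. Communication-efficient triangle counting under local differential privacy. In \emph{Proc. USENIX Security}, 2022. arXiv:2110.06485.
\bibitem{KKP} J.~Kallaugher, M.~Kapralov, and E.~Price. The sketching complexity of graph and hypergraph counting. In \emph{Proc. FOCS}, 2018.
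\bibitem{KMSS} D.~M. Kane, K.~Mehlhorn, T.~Sauerwald, and H.~Sun. Counting arbitrary subgraphs in data streams. In \emph{Proc. ICALP}, 2012.
\bibitem{Newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inform. Process. Lett.}, 39(2), 1991.
\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22(4), 1994.
\bibitem{Qin} Z.~Qin, T.~Yu, Y.~Yang, I.~Khalil, X.~Xiao, and K.~Ren. Generating synthetic decentralized social graphs with local differential privacy. In \emph{Proc. CCS}, 2017.
\bibitem{VY} E.~Verbin and W.~Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. In \emph{Proc. SODA}, 2011.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:local}}
For an edge set $E'$ of maximum degree at most $d$, put $\tilde f(E')=\sum_{E''\subseteq E'}(-1)^{|E'\setminus E''|}f((V,E''))$. By M\"obius inversion, $\tilde f$ is the unique function satisfying $f((V,E))=\sum_{E'\subseteq E}\tilde f(E')$.

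Suppose that an edge of $E'$ lies outside the ball of $v$ in $(V,E')$. Toggling this edge in $E''$ never changes the ball of $v$, so the contribution of $v$ to $\tilde f(E')$ cancels. Hence, for $E'\ne\emptyset$, only endpoints of edges of $E'$ contribute, and $\tilde f(E')$ depends only on the isomorphism type of $E'$. It vanishes unless $E'$ lies in a single ball, and is therefore supported on connected edge sets of bounded size. Take $c_H=\tilde f(E(H))$ and $c_0n=\tilde f(\emptyset)$. \qed

\section{Proof of Statements in Section~\ref{sec:upper}}\label{app:upper}
\noindent\textbf{Privacy and Communication.}~~We have $|\Psi_v|\le D$, so $|X_v|\le1$ for every list. The probability of either reply thus varies by a factor of at most $(1+\eta)/(1-\eta)=e^\eps$ over all lists. A user replies at most once and downloads at most $kb\le B$ bits.

\smallskip\noindent\textbf{A Change of Variables.}~~Put $\xi_{v,w,j}=\rho_{v,w,j}Y^w_j$. Given the colors, signs, and private coins, the table $Y^w$ depends only on masks indexed by proper descendants of $w$. Going from the leaves upward, we see that the $\xi_{v,w,j}$ are independent uniform signs, independent of the colors, signs, and coins. For $j$ of color $w$,
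\[
\hat Y_{v,j}=Y_j\,\zeta_{v,w,j},\qquad \zeta_{v,w,j}=\xi_{v,w,j}\cdot\mathrm{maj}\big(\xi_{v,w,j'}:j'\text{ in the block of }j\big).
\]
The mean of $\zeta_{v,w,j}$ is the probability that the other $L-1$ signs are tied, which is $\beta$.

\smallskip\noindent\textbf{Unbiasedness.}~~Condition on the colors and signs. Subtrees of different children use disjoint sets of colors, so the factors $\hat Y_{v,\psi(w)}$, $w\in\mathrm{ch}(u)$, are independent. Induction on the tree gives
\[
\E\Big[\sum_{\col(v)=r}Y_v\ \Big|\ \col,s\Big]=\frac{\eta^\gamma\beta^{\gamma-1}}{D^\gamma}\sum_{(\psi_u)_{u\in S}}\ \prod_{u\in S}\sigma_u(\psi_u).
\]
Here $\psi_u\in\bigcup_{\col(v)=u}\Psi_v$, subject to $\psi_u(w)=\psi_w(w)$ for $w\in\mathrm{ch}(u)$.

Each function $s_{w,\{u,u'\}}$ occurs exactly twice in the product, at $\psi_u(w)$ and at $\psi_{u'}(w)$. The product therefore has mean $1$ if the maps $\psi_u$ agree wherever they overlap, and mean $0$ otherwise. Since $S$ is a vertex cover, agreeing families correspond bijectively to homomorphisms $\phi:H\to G$ with $\col(\phi(w))=w$ for all $w$. Such homomorphisms are injective. Each of the $|\mathrm{Aut}(H)|f_H(G)$ injective homomorphisms has the required colors with probability $k^{-k}$. Hence $\E\hat f_H=f_H(G)$.

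\smallskip\noindent\textbf{Variance.}~~Attach to each user $j$ her color, her signs, her coins, and $\xi_{j,\cdot,\cdot}$. These collections are independent. The variable $\mathbf 1_{\col(v)=r}Y_v$ is bounded by $1$ and depends only on the collections within distance $\gamma$ of $v$. The sum of these variables thus has variance at most $n(d+1)^{2\gamma}$. Multiply by the square of the normalizing factor, and use $\eta=\Omega(\eps)$ and $\beta^{-2}=O(1+n/(B+1))$. This proves Theorem~\ref{thm:upper}. \qed

\smallskip\noindent\textbf{Removing Shared Randomness.}~~We use Newman's argument~\cite{Newman}. Clip the estimate to the range of $f_H$, so that its $l_2$ loss given $\omega$ is $O(n^2)$. Apply Hoeffding's inequality and a union bound over at most $2^{n^2}$ graphs. This gives a list of $O(n^4)$ strings whose average loss is within $n$ of the expected loss on every graph. The server sends a random index into this list. Privacy holds for each fixed $\omega$.

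\section{Proof of Statements in Section~\ref{sec:lower}}
\subsection{Weighted Packings and Proof of Proposition~\ref{prop:gap}}
Let $V^\circ=V_1\cup\dots\cup V_k$, and consider any weights $0<z(\phi)\le m^{1-k}/k$. For $U\subseteq V^\circ$, let $Z(U)=\sum_{\calP}\prod_{\phi\in\calP}z(\phi)$, summed over packings inside $U$. Put $p_U(v)=Z(U\setminus\{v\})/Z(U)\le1$. The next proof uses the standard recursion for matchings; see, e.g.,~\cite{BGKNT}.

\begin{lemma}\label{lem:pack}
For $v\in U$, we have $p_U(v)\ge1/2$. For distinct $v,v'\in U$, we have $|p_U(v)-p_{U\setminus\{v'\}}(v)|\le1/m$.
\end{lemma}
\begin{proof}
Splitting on the placement that contains $v$ gives
\[
\frac1{p_U(v)}=1+\sum_{\phi:\,v\in\phi\subseteq U}z(\phi)\frac{Z(U\setminus\phi)}{Z(U\setminus\{v\})}.
\]
The weights in this sum total at most $1/k$, which proves the first claim.

For the second, use induction on $|U|$ and compare with the same formula for $U\setminus\{v'\}$. Placements that contain $v'$ contribute at most $1/(km)$. For any other placement, the ratio telescopes into $k-1$ factors $p_{U'}(\cdot)$ with $|U'|<|U|$. It therefore changes by at most $(k-1)/m$ when $v'$ is deleted. So the reciprocals of $p_U(v)$ and $p_{U\setminus\{v'\}}(v)$ differ by at most $\frac1{km}+\frac{k-1}{km}=\frac1m$. The same bound holds for the values, as both are at most $1$.
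\end{proof}

Draw $\calP$ with probability proportional to $\prod_{\phi\in\calP}z(\phi)$. Call $v$ \emph{free} if no placement of $\calP$ contains her. This has probability $p(v)=p_{V^\circ}(v)$. Given $\phi\in\calP$, the rest of $\calP$ follows the same model on $V^\circ\setminus\phi$. Deleting users one at a time in Lemma~\ref{lem:pack} gives
\begin{gather}
\Big|\frac{Z(V^\circ\setminus\phi)}{Z(V^\circ)}-\prod_up(\phi_u)\Big|\le\frac{k^2}m,\qquad 2^{-k}z(\phi)\le\Pr[\phi\in\calP]\le z(\phi),\label{eq:prod}\\
\big|\Pr[v\text{ free}\mid\phi\in\calP]-p(v)\big|\le k/m\qquad(v\notin\phi).\label{eq:cond}
\end{gather}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
By~\eqref{eq:prod}, $\E|\calP|\ge2^{-k}zm^k\ge cn$. The number $m-|\calP|$ counts the free users in $V_1$. Their indicators have pairwise covariances at most $1/m$ by Lemma~\ref{lem:pack}, so $\V[|\calP|]\le2m$.

Put $f^\circ(x)=\sum_{H'}c_{H'}f_{H'}(([k],x))$. Since patterns are connected, $f(G)=c_0n+\sum_{\phi\in\calP}f^\circ(x_\phi)$. The summands are bounded and i.i.d.\ given $\calP$, so $\V_\theta[f]\le Cn$.

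For $x'\subseteq E(H)$, the sum $\sum_{x\supseteq x'}\chi(x)$ is $1$ if $x'=E(H)$ and $0$ otherwise. Hence $\sum_x\chi(x)f^\circ(x)=c_H$, and $\E_\theta f-\E_0f=\theta\,2^{-|E(H)|}c_H\E|\calP|$.
\end{proof}

\subsection{The Posterior Distribution}\label{app:post}
\noindent\textbf{Reduction to Bounded Likelihood Ratios.}~~From now on, all lists have size at most $d$. By group privacy, $\calR_t(\cdot\mid a)$ and $\calR_t(\cdot\mid\emptyset)$ are $(d\eps_t,C\delta_t)$-indistinguishable. Clip each $\calR_t(y\mid a)$ to the interval with endpoints $e^{\pm d\eps_t}\calR_t(y\mid\emptyset)$. Then restore total mass $1$ by moving entries in one direction within these intervals. This changes $\calR_t(\cdot\mid a)$ by $O(\delta_t)$ in total variation. By a step-by-step coupling, the whole execution changes with probability $O(n\delta)$.

We analyze the modified algorithm, and rename $d\eps_t$ and $d\eps$ as $\eps_t$ and $\eps$. This changes $\Lambda_\gamma$ by a constant factor. Discarding impossible replies, we have
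\begin{equation}\label{eq:ratio}
e^{-\eps_t}\le\frac{\calR_t(y\mid a)}{\calR_t(y\mid\emptyset)}\le e^{\eps_t},\qquad\sum_{t:v_t=v}\eps_t\le\eps\le d\eps_{\max}.
\end{equation}

\noindent\textbf{Likelihoods.}~~Fix $\omega$ and $\theta$. Let $\pi_t=(y_1,\dots,y_t)$, which determines $v_{t+1}$ and $\calR_{t+1}$. All processes are frozen after the last step, and an omitted time index means the final value. Let $P_\theta$ be the law of the transcript $\pi$ when $G\sim\calD_\theta$. Let $Q_t$ be the conditional law of $y_t$ given $\pi_{t-1}$ under $P_\theta$. Define
\[
w_{v,t}(a)=\prod_{s\le t:\,v_s=v}\frac{\calR_s(y_s\mid a)}{\calR_s(y_s\mid\emptyset)},\qquad
\alpha_{v,t}=\prod_{s\le t:\,v_s=v}\frac{\calR_s(y_s\mid\emptyset)}{Q_s(y_s)},\qquad
F_{v,t}(a)=\alpha_{v,t}w_{v,t}(a)-1 .
\]
Since $Q_s$ is a mixture of the laws $\calR_s(\cdot\mid a)$, every factor in these products lies in $[e^{-\eps_s},e^{\eps_s}]$. For each $a$, the process $F_{v,t}(a)$ is a $P_\theta$-martingale. It starts at $0$, moves only when $v$ replies, and is bounded by $C\eps$.

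Let $a_u(\phi,x)=\{\phi_{u'}:\{u,u'\}\in x\}$. A free user has the empty list, and $w_{v,t}(\emptyset)=1$. So, given $\pi_t$, the packing follows the weighted model with weights
\[
z_t(\phi)=z\avg_{x\subseteq E(H)}(1+\theta\chi(x))\prod_uw_{\phi_u,t}(a_u(\phi,x))\le ze^{k\eps}\le m^{1-k}/k .
\]
Given also $\phi\in\calP$, the set $x_\phi$ is independent of the rest of the packing. Let $Z_t$ and $p_t$ refer to these weights. Then
\begin{equation}\label{eq:lik}
P_\theta(\pi_t)=\frac{Z_t(V^\circ)}{Z_0(V^\circ)}\prod_{s\le t}\calR_s(y_s\mid\emptyset),
\end{equation}
where $Z_0$ does not depend on $\theta$. By symmetry, $p_0(v)$ has the same value $\lambda_0$ for all $v\in V^\circ$.

\begin{lemma}\label{lem:lambda}
For $v\in V^\circ$, let $\lambda_{v,t}=p_t(v)/\alpha_{v,t}\le e^\eps$. Then $\E(\lambda_v-\lambda_0)^2\le C/m$ under $P_\theta$.
\end{lemma}
\begin{proof}
If $v_t=v$, Bayes' rule gives $p_t(v)=p_{t-1}(v)\calR_t(y_t\mid\emptyset)/Q_t(y_t)$, so $\lambda_{v,t}$ does not move. At the other steps $\alpha_{v,t}$ does not move. As $p_t(v)$ is a martingale, so is $\lambda_{v,t}$.

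Suppose that $v_t=v'\ne v$. Put $\ell(a)=\calR_t(y_t\mid a)/\calR_t(y_t\mid\emptyset)$. Let $\E'$ be expectation over the posterior given $\pi_{t-1}$, with $y_t$ held fixed. Then
\[
p_t(v)-p_{t-1}(v)=\frac{\E'\big[(\ell(a_{v'})-1)(\mathbf 1_{v\text{ free}}-p_{t-1}(v))\big]}{\E'\ell(a_{v'})}.
\]
The factor $\ell(a_{v'})-1$ is $O(\eps_t)$ and vanishes if $v'$ is free. Otherwise, condition on the placement $\phi\ni v'$ and on $x_\phi$, which fixes this factor. The event $v\in\phi$ has probability at most $1/m$ by~\eqref{eq:prod}. If $v\notin\phi$, then~\eqref{eq:cond} applies. Thus the increment of $\lambda_{v,t}$ is $O(\eps_t/m)$. The claim follows from the orthogonality of martingale increments and $\sum_t\eps_t^2\le n\eps^2$.
\end{proof}

\subsection{The Moment Inequality}
We keep $Q_t$ and $F_{v,t}$ fixed as functions of the transcript, but allow other laws on transcripts. For $A\subseteq[k]$, call a law \emph{$A$-faithful} if $y_t$ has conditional law $Q_t$ whenever $v_t\in\bigcup_{u\in A}V_u$. In particular, $P_\theta$ is $A$-faithful for every $A$. An \emph{$A$-form} is a process
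\[
M_t=\avg_{\phi\in\prod_{u\in A}V_u}g(\phi)\prod_{u\in A}F_{\phi_u,t}(b_u(\phi)),
\]
where the coefficients $g(\phi)\in[-1,1]$ and the lists $b_u(\phi)$ are deterministic. For $u\in A$ and $v\in V_u$, let $M^v_t$ be the same average restricted to $\phi_u=v$.

Let $\Gamma_A(p)$ be the supremum of $\|\max_t|M_t|\|_p$ over all $A$-forms and all $A$-faithful laws. Note that $\Gamma_\emptyset(p)=1$. For $A\neq\emptyset$, an $A$-form is a martingale started at $0$ under any $A$-faithful law, because at most one factor of each product moves at a time.

We use the following form of the Burkholder--Rosenthal inequality~\cite[Theorem~4.1]{Pinelis}. There is an absolute constant $C$ such that, for every $p\ge2$ and every real martingale with $M_0=0$ and increments $\Delta_t$,
\begin{equation}\label{eq:BR}
\big\|\max_t|M_t|\big\|_p\le C\sqrt p\,\Big\|\Big(\sum_t\E[\Delta_t^2\mid\pi_{t-1}]\Big)^{1/2}\Big\|_p+Cp\,\big\|\max_t|\Delta_t|\big\|_p .
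\end{equation}

\begin{lemma}\label{lem:key}
Let $A\ne\emptyset$ and $p\ge2$. For every $A$-form, every $A$-faithful law, every $u\in A$, and every $v\in V_u$,
\begin{equation}\label{eq:anch}
\big\|\max_t|M^v_t|\big\|_p\le C\eps\,\Gamma_{A\setminus\{u\}}(p+B).
\end{equation}
Moreover,
\begin{equation}\label{eq:rec}
\Gamma_A(p)\le C\eps\sqrt{\min\{1,p/m\}}\ \max_{u\in A}\Gamma_{A\setminus\{u\}}(p+B).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: Test functions determined by a view.} Fix $u\in A$ and $v\in V_u$. For a function $q$ on lists with $|q|\le1$, let $M_t[q]$ be the $(A\setminus\{u\})$-form obtained from $M^v_t$ by replacing $F_{v,t}$ with $q$.

A view $h$ of $v$ just before a reply determines her randomizer $\calR_h$, its budget $\eps_h$, and the current function $w_{v,t-1}$, which we call $w_h$. Together with a reply $y$, it determines the next function $w_{h,y}$. For a large enough constant $C_0$, the functions
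\[
q_{h,y}=\frac{w_{h,y}-w_h}{C_0\eps_h},\qquad q'_{h,y}=\frac{w_{h,y}-1}{C_0\eps}
\]
are bounded by $1$, with the convention $0/0=0$. For every possible pair $(h,y)$, whether or not it occurs, define the random variables
\[
K_{h,y}=\max_t\big(|M_t[q_{h,y}]|+|M_t[q'_{h,y}]|+|M_t[1]|\big),\qquad
\bar K_h=\Big(\sum_y\calR_h(y\mid\emptyset)K_{h,y}^2\Big)^{1/2}.
\]
Let $K_v$ and $\bar K_v$ be the maxima of $K_{h,y}$ and $\bar K_h$ over the pairs $(h,y)$ that occur in the transcript. Both are $0$ if $v$ never replies.

\emph{Step 2: The cost of the download.} We claim that
\begin{equation}\label{eq:select}
\|K_v\|_p,\ \|\bar K_v\|_p\le C\,\Gamma_{A\setminus\{u\}}(p+B).
\end{equation}
Let $P$ be the given law. Obtain $P'$ from $P$ by drawing the replies of $v$ from $\calR_h(\cdot\mid\emptyset)$ and keeping all other conditional laws. Then $P=P'/\alpha_v\le e^\eps P'$.

Each view occurs at most once in an execution. So under $P'$ we may draw in advance a table $\sigma$ of independent replies $\sigma(h)\sim\calR_h(\cdot\mid\emptyset)$. This writes $P'$ as a mixture of laws $P_\sigma$, each of which is $(A\setminus\{u\})$-faithful. Under $P_\sigma$, the view of $v$ is determined by the messages she has received. There are at most $4^j$ message sequences of total length $j$. Hence a fixed set of at most $4^{B+1}$ pairs $(h,\sigma(h))$ contains all those that can occur.

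Put $p'=p+B$. Under $P_\sigma$, each $K_{h,y}$ has $L^{p'}$ norm at most $3\Gamma_{A\setminus\{u\}}(p')$. By Minkowski's inequality, so does each $\bar K_h$. Therefore
\[
\E_PK_v^{p'},\ \E_P\bar K_v^{p'}\le e^\eps\,4^{B+1}\big(3\Gamma_{A\setminus\{u\}}(p')\big)^{p'} .
\]
Taking $p'$-th roots proves~\eqref{eq:select}, since $p'\ge\max\{p,B+1\}$.

\emph{Step 3: Increments.} Dropping the index $v$, we have
\begin{equation}\label{eq:dec}
F_t=\alpha_t(w_t-1)+(\alpha_t-1),\qquad F_t-F_{t-1}=\alpha_{t-1}(w_t-w_{t-1})+(\alpha_t-\alpha_{t-1})w_t .
\end{equation}
The scalars $\alpha_t$ do not depend on the list. They satisfy $|\alpha_t-1|\le C\eps$ and $|\alpha_t-\alpha_{t-1}|\le C\eps_t$. The first identity gives
\begin{equation}\label{eq:point}
|M^v_t|\le C\eps K_v,
\end{equation}
and~\eqref{eq:anch} follows from~\eqref{eq:select}.

Now suppose that $v_t=v$ with view $h$. The forms $M[q]$ do not move at this step. By the second identity, for every possible reply $y$ the increment of $M$ is at most
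\[
\frac{C\eps_t}m\big(|M_{t-1}[q_{h,y}]|+|M_{t-1}[q'_{h,y}]|+|M_{t-1}[1]|\big)
\]
in absolute value. Since $Q_t\le e^\eps\calR_h(\cdot\mid\emptyset)$, we obtain
\begin{equation}\label{eq:inc}
|\Delta_t|\le C\eps_tK_v/m,\qquad\E[\Delta_t^2\mid\pi_{t-1}]\le C\eps_t^2\bar K_v^2/m^2 .
\end{equation}
Users outside the layers of $A$ do not move $M$.

\emph{Step 4: Summation.} Let $\Gamma'=\max_{u\in A}\Gamma_{A\setminus\{u\}}(p+B)$. For $p>m$, \eqref{eq:rec} follows by averaging~\eqref{eq:anch} over $v$. Let $p\le m$. By~\eqref{eq:ratio} and~\eqref{eq:inc}, the conditional variances sum to at most $C\eps^2m^{-2}\sum_v\bar K_v^2$. By Minkowski's inequality and~\eqref{eq:select}, the first term of~\eqref{eq:BR} is at most $C\eps\sqrt{p/m}\,\Gamma'$. Also $\|\max_vK_v\|_p\le C(km)^{1/p}\Gamma'$, so the second term is at most $C\eps\,p\,m^{1/p-1}\Gamma'$.

It remains to note that $p\,m^{2/p}\le Cm$ for $2\le p\le m$. This is immediate in each of the ranges $p\le4$, $4\le p\le\sqrt m$, and $p\ge\sqrt m$. So the second term is also at most $C\eps\sqrt{p/m}\,\Gamma'$.
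\end{proof}

Put $\mu=\min\{1,(B+1)/m\}$. Iterating Lemma~\ref{lem:key} from $p=2$ involves only the orders $2+jB$ with $j\le k$. Hence every $A$-form with $A\ne\emptyset$ satisfies, under $P_\theta$,
\begin{equation}\label{eq:forms}
\|M\|_2\le C\eps^{|A|}\mu^{(|A|-1)/2}m^{-1/2},\qquad\|M^v\|_2\le C\eps^{|A|}\mu^{(|A|-1)/2}.
\end{equation}
In particular, $\|M\|_2\le C/\sqrt m$ whatever the value of $B$.

\subsection{Proof of Proposition~\ref{prop:tv}}\label{app:tv}
Put $\nu=\eps^\gamma\mu^{(\gamma-1)/2}$, so that $1+\nu\sqrt m=\Theta(n/\Lambda_\gamma)$. We show that the score $\mathrm{sc}=\partial_\theta\log P_\theta(\pi)$ satisfies
\begin{equation}\label{eq:score}
\E_\theta|\mathrm{sc}|\le C(1+\nu\sqrt m).
\end{equation}
The left side equals $\sum_\pi|\partial_\theta P_\theta(\pi)|$. The proposition then follows by integrating over $\theta$, averaging over $\omega$, and adding the $O(n\delta)$ lost in Appendix~\ref{app:post}.

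\smallskip\noindent\textbf{Expansion over Vertex Covers.}~~By~\eqref{eq:lik},
\[
\mathrm{sc}=z\sum_\phi\frac{Z(V^\circ\setminus\phi)}{Z(V^\circ)}\avg_x\chi(x)\prod_uw_{\phi_u}(a_u(\phi,x)).
\]
Apply~\eqref{eq:prod}, and note that $zm^k=O(m)$ and $p(v)w_v=\lambda_v(1+F_v)$. This gives
\[
\mathrm{sc}=O(1)+zm^k\sum_{A\subseteq[k]}\avg_x\chi(x)\avg_\phi\Big(\prod_{u=1}^k\lambda_{\phi_u}\Big)J_{A,x}(\phi),\qquad J_{A,x}(\phi)=\prod_{u\in A}F_{\phi_u}(a_u(\phi,x)).
\]
If $A$ misses an edge of $H$, toggling that edge in $x$ preserves $J_{A,x}$ and negates $\chi(x)$. So only vertex covers $A$ contribute. Fix a vertex cover $A$ and a set $x$, and write $J=J_{A,x}$. We claim that, for all $u\in[k]$ and $v\in V_u$,
\begin{equation}\label{eq:two}
\Big\|\avg_\phi J\Big\|_1\le C\Big(\frac\nu{\sqrt m}+\frac1m\Big),\qquad
\Big\|\avg_{\phi:\phi_u=v}J\Big\|_2\le C\Big(\nu+\frac1{\sqrt m}\Big).
\end{equation}
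By the triangle inequality, we may fix the coordinates of $\phi$ outside $A$. The average over the other coordinates is then an $A$-form $M$. If $u\notin A$, the second bound follows from $\|M\|_2\le C/\sqrt m$. For the remaining bounds there are two cases.

\emph{$H[A]$ is connected.} Then $|A|\ge\gamma$, and both bounds follow from~\eqref{eq:forms}.

\emph{$H[A]$ is disconnected.} Split $A$ into nonempty sets $A_1,A_2$ with no edge between them, with $u\in A_1$ if $u\in A$. The list $a_{u'}(\phi,x)$ involves only coordinates in $N_H(u')$. Hence $M=M^{(1)}M^{(2)}$, where $M^{(i)}$ is an $A_i$-form. By the Cauchy--Schwarz inequality, $\|M\|_1\le C/m$. After restricting to $\phi_u=v$, the first factor is bounded and the second is unchanged, so the $L^2$ norm is at most $C/\sqrt m$. This proves~\eqref{eq:two}.

\smallskip\noindent\textbf{The Posterior Factors.}~~Let $e_v=\lambda_v-\lambda_0$, which is bounded. Then
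\[
\prod_u\lambda_{\phi_u}=\lambda_0^k+\lambda_0^{k-1}\sum_ue_{\phi_u}+O\Big(\sum_ue_{\phi_u}^2\Big).
\]
Multiply by $J$, average over $\phi$, and take $L^1$ norms. The constant term is handled by the first bound in~\eqref{eq:two}. Each linear term is at most
\[
\avg_{v\in V_u}\|e_v\|_2\,\Big\|\avg_{\phi:\phi_u=v}J\Big\|_2\le C\Big(\frac\nu{\sqrt m}+\frac1m\Big)
\]
by Lemma~\ref{lem:lambda} and the second bound. The remainder is at most $C/m$ by Lemma~\ref{lem:lambda}. Multiplying by $zm^k=O(m)$ and summing over $A$ proves~\eqref{eq:score}. \qed

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:main}}\label{app:final}
Take $\theta=c_1\Lambda_\gamma/n$. Choose $c_1\le1/2$ and the bound on $n\delta$ so small that the distance in Proposition~\ref{prop:tv}, and the loss in Appendix~\ref{app:post}, are at most $0.01$. By Proposition~\ref{prop:gap}, the means of $f$ under $\calD_0$ and $\calD_\theta$ differ by some $g\ge c\Lambda_\gamma$.

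Suppose first that $\Lambda_\gamma\ge C_1\sqrt n$ for a large constant $C_1$. By Chebyshev's inequality, under each distribution $f$ is within $g/4$ of its mean with probability at least $0.99$. Assume that $|\hat f-f(G)|<g/4$ with probability at least $2/3$ on every graph. Then choosing the mean closer to $\hat f$ identifies each distribution with probability at least $0.65$. This forces total variation distance at least $0.3$, a contradiction.

If $\Lambda_\gamma<C_1\sqrt n$, a bound of $\Omega(\sqrt n)$ suffices. It follows as for private summation~\cite{BNO}. Since $\sum_x\chi(x)f^\circ(x)\ne0$, some $x^*$ has $f^\circ(x^*)\ne0=f^\circ(\emptyset)$. Fix $m$ disjoint placements, and give each the edge set $x^*$ or $\emptyset$ by an independent fair coin. The likelihood of a transcript factors over users. So the coins remain independent given $\omega$ and the transcript, with odds in $[e^{-k\eps},e^{k\eps}]$ by~\eqref{eq:ratio}. By the Berry--Esseen theorem, for small $c$ and large $n$, the posterior probability that $f(G)$ lies in any interval of length $c\sqrt n$ is at most $1/2$. The original algorithm thus succeeds with probability at most $0.51$. This proves Theorem~\ref{thm:lower}.

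Theorem~\ref{thm:lower} implies the lower bound in Theorem~\ref{thm:main}. For the upper bound, the estimate $c_0n$ has error $O(n)$. If $B$ exceeds a sufficiently large constant, divide $\eps$ and $B$ equally among the finitely many patterns with $c_H\ne0$, reserving one bit to start each run, and apply Theorem~\ref{thm:upper}. For smaller $B$ and $\gamma(f)\ge2$, we have $\Lambda_{\gamma(f)}=\Theta(n)$. For $\gamma(f)=1$, no run needs a download, and each user sends all her bits in a single reply. \qed

\subsection{Proof of Theorem~\ref{thm:expected}}
\noindent\textbf{Upper Bound.}~~The estimate $0$ has error $O(n)$, so let $B\ge1$. Run \Alg{} with a star as the spanning tree, and with $b=n$ and $L=1$. Only users of color $r$ download. Let each of them take part independently with probability $\kappa=\min\{1,B/(kn)\}$, and divide the estimate by $\kappa$. The expected download is at most $B$, and the estimate is unbiased. Sampling adds at most $n/\kappa$ to the variance of the rescaled sum of reports. The variance of the estimate is therefore $O(n\eps^{-2\gamma}/\kappa)$.

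\smallskip\noindent\textbf{Lower Bound.}~~Fix $\omega$ and $\theta$, and let $\bar B=m^{-1}\sum_v\E_\theta B_v$ and $\bar\mu=\min\{1,(\bar B+1)/m\}$. For fixed $\omega$ the download has some finite cap. So all the bounds above that do not depend on $B$ remain valid. They include $\|M\|_2\le C/\sqrt m$ and $\Gamma_{\{u\}}(p)\le C\eps\sqrt{p/m}$. Only the connected case of~\eqref{eq:two} needs a new argument, and in that case $|A|\ge\gamma\ge2$. We show that, for each $u\in A$,
\begin{equation}\label{eq:avg}
\avg_{v\in V_u}\E K_v^2\le C\eps^{2|A|-2}\bar\mu .
\end{equation}
The bound with $1$ in place of $\bar\mu$ is immediate from $|F|\le C\eps$.

Choose $u'\in A\setminus\{u\}$. Let $I$ consist of one user from each layer of $A\setminus\{u'\}$, including $v\in V_u$. Let $\iota$ assign to each member of $I$ either a pair $(h,y)$ or the empty view, for which we put $q=q'=0$. Let $|\iota|$ be the total length of the messages in $\iota$.

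In $M$, fix the coordinates given by $I$, and replace the factor $F$ of each member by one of her functions $q,q',1$. This yields $3^{|I|}$ forms, each a $\{u'\}$-form. Let $X_\iota$ be the sum of their maximal absolute values over time. Let $X_I$ be the largest $X_\iota$ among the $\iota$ whose components all occur in the transcript. The first identity in~\eqref{eq:dec} gives
\[
K_v\le C\eps^{|A|-2}\avg_{I\ni v}X_I .
\]

Now fix reply tables for all members of $I$, as in Step~2 of Lemma~\ref{lem:key}. The change of measure costs a factor of at most $e^{k\eps}$. Given the tables, at most $C_2^{j+1}$ tuples $\iota$ with $|\iota|=j$ can occur, for a constant $C_2\ge1$. The bound on $\Gamma_{\{u'\}}(p)$ for all $p\ge2$ gives $\E\exp(cmX_\iota^2/\eps^2)\le2$ for each of them. Hence
\[
\Xi=\sum_{\iota\text{ occurring}}(2C_2)^{-|\iota|-1}\exp(cmX_\iota^2/\eps^2)
\]
has expectation $O(1)$ under $P_\theta$. Pointwise,
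\[
cmX_I^2/\eps^2\le\log\Xi+\Big(1+\sum_{v'\in I}B_{v'}\Big)\log(2C_2).
\]
Taking expectations, applying Jensen's inequality, and averaging over $I$ proves~\eqref{eq:avg}.

By~\eqref{eq:inc}, $\E M^2=\E\sum_t\Delta_t^2\le C\eps^2m^{-2}\sum_v\E K_v^2$. Together with~\eqref{eq:point} and~\eqref{eq:avg}, this gives~\eqref{eq:two} with $\nu=\eps^\gamma\bar\mu^{1/2}$. The second bound now holds on average over $v$, which is all that Appendix~\ref{app:tv} uses. So~\eqref{eq:score} holds with this $\nu$. The average of $\bar B$ over $\omega$ is $O(B)$, and $\nu$ is concave in $\bar B$. Proposition~\ref{prop:tv} therefore holds with the rate of Theorem~\ref{thm:expected} in place of $\Lambda_\gamma$, and the argument of Appendix~\ref{app:final} completes the proof. \qed

\end{document}
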